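# Minimax Estimation of Large Row-Sparse Cross-Covariance Matrices at Every Level of Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups of deterministic signals, such as fMRI responses in the two hemispheres, are observed in independent Gaussian noise. The target is the matrix of their cross-covariances, and the loss is the matrix $l_1$-norm. Efromovich and Smirnova gave a rate for thresholding when the rows are sparse and the noise-to-signal ratio is fixed. For signals with a known energy bound and a known common noise level, we find the minimax risk up to absolute constants. The result covers every noise level, sample size, number of coefficients and matrix shape, and every row $l_q$-constraint with $0\le q\le1$ and normalized radius at least one. Under large noise the risk has a fourth-root regime, in which thresholding, and any other method that treats pairs of signals separately, can lose a polynomial factor. The optimal estimator pools the signals without knowing the support of a row. It has a version that adapts to the sparsity of each row, but it is not computationally efficient in general. We also find the minimax risk for signals of smoothness below $1/4$.

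**Keywords:** Adaptation; fMRI; Large noise; Large-p-small-n; Minimaxity; Sparsity; Wavelet

## Introduction

Connectivity between two regions of the brain can be described by the cross-covariances between $p_1$ voxels in one region and $p_2$ voxels in the other. Efromovich and Smirnova [1] model each voxel by a nonparametric regression with $n$ observations and threshold the inner products of empirical wavelet coefficients. Their Theorem 2 concerns rows in a weighted $l_q$-ball of radius $s_0$. It bounds the matrix $l_1$-risk by a multiple of

$$s_0\,[\ln(p_1p_2)/n]^{(1-q)/2},\tag{1}$$

and states that this rate is optimal. The ratio of noise to signal does not appear in (1) and is absorbed into the constant. Yet large noise is the main obstacle to voxel-level analysis, see [1,2]. It is therefore natural to ask how the minimax risk depends on the noise, and whether thresholding remains optimal.

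Two lines of earlier work bear on this question. The first concerns sparse covariance matrices of independent random vectors. There Cai and Zhou [3,4] and Cai and Liu [5] established rates of the form (1) and showed that thresholding attains them. Fang, Guo and Qiao [6] extended thresholding to functional data. Klopp and Tsybakov [7] obtained rates with a sparsity-dependent logarithm for a row-sparse matrix observed directly in independent noise.

The second line exploits the fact that the inner products of a set of vectors constrain one another. Cohen-Addad et al. [8] use this by projecting a noisy Gram matrix onto the positive semidefinite matrices with bounded diagonal. Closest to our work, Yu and Ma [9] recently found the minimax rate for a matrix of cosine similarities under feature erasure. They showed that joint estimation can be consistent when estimation of a single pair is not. In both papers the root mean squared error has a term that decays as the fourth root of the number of vectors. The loss there is averaged over all entries, and sparsity plays no role.

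This paper determines how far pooling helps in the worst row of a sparse matrix, whose few nonzero entries lie at unknown positions. The gain is governed by the number of connections in the row. The resulting rate is nonasymptotic, and for a fixed noise-to-signal ratio it recovers (1) with a sharper logarithm. Under large noise it can tend to zero while every pairwise estimator is inconsistent. We are not aware of an earlier result giving this rate.

The paper is organized as follows. Section Methods and Theory gives the model, the estimators and the theorems. Section fMRI Application relates them to the setting of [1], and Section Results compares the rates. All proofs are in the Appendix.

## Methods and Theory

Let $\theta_1,\dots,\theta_{p_1}$ and $\kappa_1,\dots,\kappa_{p_2}$ be the vectors in $\mathbb R^d$ of retained wavelet coefficients in the two regions. As in [1], we observe

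$$\tilde\theta_i=\theta_i+n^{-1/2}\tau\xi_i,\qquad \tilde\kappa_j=\kappa_j+n^{-1/2}\tau\eta_j,\tag{2}$$

where all coordinates of the $\xi_i$ and $\eta_j$ are independent standard normal variables. Our upper bounds also hold when these coordinates have arbitrary unknown variances not exceeding one.

The cross-covariance matrix $\Sigma$ has entries $\sigma_{ij}=\theta_i^\top\kappa_j$ and rows $\sigma_i\in\mathbb R^{p_2}$. The loss is

$$\|\hat\Sigma-\Sigma\|_{L_1}:=\max_i\sum_j|\hat\sigma_{ij}-\sigma_{ij}|.$$

Write $\|\cdot\|$ for the Euclidean norm and put $0^0=0$. For $q\in[0,1]$, $s\ge1$ and $A>0$, consider the class

$$\mathcal F_q(s,A):=\Big\{(\theta_i),(\kappa_j):\ \max_i\|\theta_i\|\le A,\ \ \max_j\|\kappa_j\|\le A,\ \ \max_i\sum_j|\sigma_{ij}/A^2|^q\le s\Big\}.$$

For signals of energy $A^2$, the last condition is the weighted sparsity condition of [1,5] with $s_0=A^2s$. For $s=p_2$ it imposes no restriction. The numbers $A$ and $\tau$ are assumed known. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

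Set

$$\epsilon:=\frac{\tau}{A\sqrt n},\qquad \lambda:=\epsilon^2\sqrt d,\qquad x_0:=\ln(ep_1),\qquad L_k:=\ln(ep_2/k).$$

Here $\epsilon$ is the size of the signal-by-noise terms in $\tilde\theta_i^\top\tilde\kappa_j/A^2$, and $\lambda$ is the size of the noise-by-noise term. For $k\in\{1,\dots,p_2\}$ and $x\ge x_0$, define

$$\mu_k(x):=\min\Big\{1,\ \epsilon\sqrt{x+L_k}+\lambda\sqrt{x/k}+\min\Big[\lambda\sqrt{L_k},\ \big(\lambda^2L_k/k\big)^{1/4}\Big]\Big\},\tag{3}$$

and let $\mu_k:=\mu_k(x_0)$. This will be the attainable error per connection, in units of $A^2$, for rows with $k$ connections. As functions of $k$, $\mu_k(x)$ is nonincreasing and $\sqrt k\,\mu_k(x)$ is nondecreasing.

We now describe the estimators for $A=1$. In general, one divides the data by $A$ and multiplies the estimate by $A^2$.

Let $K$ and $\tilde K$ be the $p_2\times d$ matrices with rows $\kappa_j^\top$ and $\tilde\kappa_j^\top$. Then $\sigma_i=K\theta_i$, and its unbiased estimate is $\tilde\sigma_i:=\tilde K\tilde\theta_i$. Let $\|w\|_{(k)}$ be the Euclidean norm of the $k$ coordinates of $w$ that are largest in absolute value. Let $U_k\subset\mathbb R^{p_2}$ be the convex hull of the unit vectors with at most $k$ nonzero coordinates, so that

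$$\|w\|_{(k)}=\max_{u\in U_k}u^\top w.$$

Fix $k$ and $x$, and put $r:=\sqrt k\,\mu_k(x)$. The *pilot estimate* $\bar\sigma_i^{(k)}$ is zero if $\mu_k(x)=1$. It is $\tilde\sigma_i$ if $\mu_k(x)<1$ and $\lambda^2kL_k\le1$. In the remaining case, which we call the *pooling case*, it is constructed in three steps.

(i) Let $Q$ be $\tilde K\tilde K^\top$ with its diagonal replaced by zeros. Among the $p_2\times d$ matrices $B$ whose rows have norm at most one, let $\hat K$ minimize
$$\max_{u\in U_k}\big\{u^\top Qu-\tfrac32\|B^\top u\|^2\big\}.$$

(ii) Let $\mathcal N$ be a maximal subset of the ellipsoid $\{\hat Kb:\|b\|\le2\}$ whose points are more than $r$ apart in $\|\cdot\|_{(k)}$.

(iii) For $a,a'\in\mathcal N$, choose $u_{aa'}\in U_k$ with $u_{aa'}^\top(a-a')=\|a-a'\|_{(k)}$. Put $|w|_*:=\max_{a,a'}|u_{aa'}^\top w|$, and let $\bar\sigma_i^{(k)}$ minimize $|\tilde\sigma_i-a|_*$ over $a\in\mathcal N$.

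The matrix $\hat K$, the set $\mathcal N$ and the vectors $u_{aa'}$ are chosen as measurable functions of $\tilde K$ alone.

Step (i) does not attempt to estimate $K$. It only finds an ellipsoid that passes close to every possible row of $\Sigma$. Deleting the diagonal is a familiar device in spectral methods [10], and step (iii) is a minimum distance rule of the type introduced by Yatracos [11].

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. If all signals have norm at most $A=1$, then for $1\le k\le p_2$, $x\ge x_0$ and $t\ge1$,*

$$\mathbb P\Big\{\max_i\|\bar\sigma_i^{(k)}-\sigma_i\|_{(k)}>C_1t\sqrt k\,\mu_k(x)\Big\}\le e^{-2t(x+L_k)}.\tag{4}$$

*For $k=p_2$, (4) remains true if steps (i)–(iii) are replaced by projecting $\tilde\sigma_i$ onto the eigenvectors of $Q$ with the $\lfloor p_2/r^2\rfloor$ largest eigenvalues.*

No sparsity is assumed here, and (4) with $t=1$ gives simultaneous confidence sets for all rows. The next theorem is the main result.

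**Theorem 1.** *In model (2), let $n,d,p_1,p_2\ge1$, $\tau,A>0$, $q\in[0,1]$ and $s\ge1$. Let $k_*$ be the largest $k\in\{1,\dots,p_2\}$ with $k\mu_k^q\le s$. Then*

$$cA^2k_*\mu_{k_*}\le\inf_{\hat\Sigma}\sup_{\mathcal F_q(s,A)}\mathbb E\|\hat\Sigma-\Sigma\|_{L_1}\le CA^2k_*\mu_{k_*}.$$

*The upper bound is attained by computing $\bar\sigma_i^{(k_*)}$ with $x=x_0$ and keeping its $k_*$ entries of largest absolute value.*

To remove the dependence on $q$ and $s$, let $\mathcal K$ consist of $p_2$ and the numbers $1,2,4,\dots$ below $p_2$. Again for $A=1$, put

$$D_i(w):=\max_{k\in\mathcal K}\Big(\sqrt k\,\|w-\bar\sigma_i^{(k)}\|_{(k)}-C_1k\mu_k(x)\Big)_+,\qquad \check\sigma_i\in\arg\min_w\big\{\|w\|_1+2D_i(w)\big\}.\tag{5}$$

This is a penalized form of $l_1$-minimization over a confidence set, in the spirit of [12]. Let $\check\Sigma$ have rows $\check\sigma_i$. Let $T_k(w)$ be the $l_1$-norm of $w$ after its $k$ entries of largest absolute value are removed.

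**Theorem 2.** *Suppose that all signals have norm at most $A$.*

*(a) For $x\ge x_0$, with probability at least $1-e^{-x}$, every row satisfies*

$$\|\check\sigma_i-\sigma_i\|_1\le\min_{1\le k\le p_2}\big\{8C_1A^2k\mu_k(x)+2T_k(\sigma_i)\big\}.$$

*(b) Let $x=\ln(ep_1p_2)$, and suppose that $\ln p_2\le\gamma\ln(ep_1)$. Then, for all $q\in[0,1]$ and $s\ge1$,*

$$\sup_{\mathcal F_q(s,A)}\mathbb E\|\check\Sigma-\Sigma\|_{L_1}\le C\sqrt{1+\gamma}\,A^2k_*\mu_{k_*}.$$

Part (a) applies to matrices that contain both sparse and dense rows, and gives each row its own bound.

Call an estimator *pairwise* if $\hat\sigma_{ij}$ depends only on $(i,j,\tilde\theta_i,\tilde\kappa_j)$ and on independent randomization. Randomization allows, for example, noise estimates from signal-free scales. Any rule that thresholds $\tilde\sigma_{ij}$ at a level computed from voxels $i$ and $j$, as in [1], is pairwise.

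**Theorem 3.** *In the setting of Theorem 1, put $\bar\mu:=\min(1,\epsilon+\lambda)$. For every integer $1\le k\le p_2$ with $k\bar\mu^q\le s$, every pairwise estimator satisfies*

$$\sup_{\mathcal F_q(s,A)}\mathbb E\|\hat\Sigma-\Sigma\|_{L_1}\ge cA^2k\bar\mu.$$

Pooling also matters for a fixed noise level, because the fine scales of a rough signal have a large noise-to-signal ratio. Consider (2) with infinitely many coefficients, arranged in scales $l=0,1,\dots$ of size $2^l$. Let $\mathcal B_q^\alpha(s)$ be the class in which the $l$th scale of every signal has norm at most $2^{-l\alpha}$ and $\max_i\sum_j|\sigma_{ij}|^q\le s$. The first condition defines a ball in the Besov space $B^\alpha_{2,\infty}$.

**Theorem 4.** *Let $0<\alpha<1/4$, $q\in[0,1]$ and $s\ge1$. Put $\ell_k:=\ln(e^2p_1p_2/k)$ and*

$$\psi_k:=\min\Big\{1,\ \Big(\frac{\tau^2\ell_k}{n}\Big)^{1/2}+\Big(\frac{\tau^4\ell_k}{n^2k}\Big)^{2\alpha/(4\alpha+1)}\Big\}.$$

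*Let $k_\circ$ be the largest $k\le p_2$ with $k\psi_k^q\le s$. Then, with constants depending only on $\alpha$,*

$$\inf_{\hat\Sigma}\sup_{\mathcal B_q^\alpha(s)}\mathbb E\|\hat\Sigma-\Sigma\|_{L_1}\asymp k_\circ\psi_{k_\circ}.$$

## fMRI Application

We analyze no data here, and only indicate how the theory fits the study in [1]. There the band-pass filter retains three wavelet scales, so $d=7n/32$. The quantity $\epsilon^2d=\tau^2d/(nA^2)$ is the ratio of noise energy to the signal energy bound in this band. Since $\lambda=\epsilon\sqrt{\epsilon^2d}$, the noise-by-noise term dominates exactly when this ratio exceeds one.

The model of [1] allows different noise levels $\tau$ and $\nu$ in the two hemispheres. Our upper bounds then hold with $\max(\tau,\nu)$. The lower bounds hold with $\min(\tau,\nu)$, because one can always add noise to the data. Thus Theorem 1 gives the minimax rate whenever the two levels are comparable. The condition of Theorem 2(b) holds when the two regions have comparable sizes.

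The class in [1] also requires the signals to have comparable energies. For $d\ge3$, our lower bounds remain valid if all energies are restricted to $[A^2/2,A^2]$. This is shown after the proof of Proposition 2 in the Appendix.

## Results

First let $d\le n$ and let $\tau/A$ be fixed. Then $\lambda\le(\tau/A)\epsilon$, and

$$\mu_k\asymp\min\big\{1,[\ln(ep_1p_2/k)/n]^{1/2}\big\}.$$

Since $k_*\mu_{k_*}\le s\mu_{k_*}^{1-q}$, Theorem 1 recovers the rate (1) as an upper bound. If $q=0$, $s\le p_2$ and $1\le\ln(p_1p_2)\le n$, the minimax risk is of order $A^2s[\ln(ep_1p_2/s)/n]^{1/2}$. In this case (1) is optimal if and only if $\ln(ep_1p_2/s)\asymp\ln(p_1p_2)$.

For weak signals the improvement can be polynomial. Take

$$\tau=1,\quad d=7n/32,\quad p_1=p_2=n,\quad A^2=n^{-1/2},\quad q=0,\quad s=\lfloor\sqrt n\rfloor.$$

Then $\epsilon=n^{-1/4}$ and $\lambda\asymp1$. By Theorem 3, the worst-case risk of every pairwise estimator is bounded away from zero, however its thresholds are tuned. By Theorems 1 and 2, the minimax risk is of order

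$$n^{-1/8}(\ln n)^{1/4},$$

and $\check\Sigma$ attains it without knowing $s$. Here sparsity has to enter the pooling step itself. The bound (4) with $k=p_2$ gives a normalized Euclidean row error of order at least $n^{1/4}\asymp\sqrt s$, which the zero estimator already achieves.

Finally, consider Theorem 4 with $\tau=1$, $q=0$ and an integer $s\le p_2$. For a single pair of signals it gives $n^{-4\alpha/(4\alpha+1)}$, the irregular rate known for quadratic functionals since Bickel and Ritov [13]. For rows with $s$ connections, $n$ in this term is replaced by $n\sqrt{s/\ell_s}$. In particular, the minimax risk is at most a multiple of $s\sqrt{\ell_s/n}$ once $s\ge n^{1/(4\alpha)-1}$. With sufficiently many connections per row, the smoothness barrier at $1/4$ disappears.

## Conclusions

For independent Gaussian noise and a known energy bound, formula (3) determines the minimax matrix $l_1$-risk for both sparse and dense rows at every noise level. When the noise is large, treating each pair of voxels separately can cost a polynomial factor, and even consistency.

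Several questions remain open. The pilot estimate is easy to compute outside the pooling case, and for $k=p_2$ it needs only one eigendecomposition. For other $k$ we do not have a polynomial-time version of steps (i)–(iii). We have also not treated an unknown energy bound, spatially dependent noise, or the normalization needed for cross-correlations.

## Appendix

Except in the proof of Theorem 4, we rescale so that $A=1$. Write $p=p_2$, $L=L_k$, $m=kL$ and $U=U_k$. Every $u\in U$ satisfies $\|u\|\le1$ and $\|K^\top u\|\le\|u\|_1\le\sqrt k$. Let $H$ have rows $\eta_j^\top$, so that $\tilde K=K+\epsilon H$. In the upper bounds the noise coordinates may have any variances at most one.

We repeatedly use Gaussian concentration: a $b$-Lipschitz function of a standard normal vector exceeds its mean by more than $b\sqrt{2z}$ with probability at most $e^{-z}$ [14].

**Lemma 1.** *Let $g\in\mathbb R^p$ be a centered Gaussian vector whose coordinates have variances at most one. Then $\mathbb E\|g\|_{(k)}\le2\sqrt m$. If $\operatorname{Var}(u^\top g)\le b^2$ for all $u\in U$, then $\|g\|_{(k)}\le2\sqrt m+b\sqrt{2z}$ with probability at least $1-e^{-z}$.*

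*Proof.* Two applications of Jensen's inequality give

$$\exp\big\{\mathbb E\|g\|_{(k)}^2/(4k)\big\}\le k^{-1}\sum_j\mathbb Ee^{g_j^2/4}\le\sqrt2\,p/k\le e^L.$$

This proves the first claim. The second follows by concentration. ∎

The next lemma is an instance of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann. We include the standard Gaussian shift proof, see [15, Section 3.3].

**Lemma 2.** *Let the rows of $B$ have norm at most one. Suppose that $\|b_1\|,\dots,\|b_N\|\le2$ and that the points $Bb_l$ are more than $r$ apart in $\|\cdot\|_{(k)}$. Then $N\le2\exp(128m/r^2)$.*

*Proof.* Let $G$ be the law $N(0,\beta^2I_d)$ with $\beta=r/(8\sqrt m)$, and let $S=\{b:\|Bb\|_{(k)}\le r/2\}$. Lemma 1 and Markov's inequality give $G(S)\ge1/2$. Since $S$ is symmetric,

$$G(b_l+S)\ge e^{-\|b_l\|^2/(2\beta^2)}G(S)\ge\tfrac12e^{-128m/r^2}.$$

The sets $b_l+S$ are disjoint, and the bound follows. ∎

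**Lemma 3.** *Let $z\ge1$ and $M=m+z$. With probability at least $1-2e^{-z}$, all $u\in U$ satisfy*

$$\|H^\top u\|\le C(\sqrt d+\sqrt M),\tag{6}$$

$$\tfrac12\|K^\top u\|^2-\Delta^2\le u^\top Qu\le\tfrac32\|K^\top u\|^2+\Delta^2,\tag{7}$$

*where $\Delta^2=C(1+\epsilon^2M+\lambda\sqrt M)$.*

*Proof.* Put $\Gamma=HH^\top-\mathbb EHH^\top$. For a fixed unit vector $u$, the coordinates of $H^\top u$ are independent with variances at most one. The weighted chi-square inequality of [16, Lemma 1] therefore gives

$$\mathbb P\{|u^\top\Gamma u|>2\sqrt{dy}+2y\}\le2e^{-y}.$$

There are at most $\binom pk^2\le e^{2m}$ unions $S$ of two $k$-element index sets. For each such $S$, the unit sphere of $\mathbb R^S$ has a $1/4$-net with at most $9^{2k}\le e^{5m}$ points. The operator norm of the submatrix $\Gamma_{SS}$ is at most twice the maximum of $|u^\top\Gamma u|$ over this net. Take $y=8m+z$, and expand $u\in U$ as a convex combination of sparse unit vectors. With probability at least $1-e^{-z}$, we obtain

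$$\max_{u\in U}|u^\top\Gamma u|\le\max_S\|\Gamma_{SS}\|_{\rm op}\le C(\sqrt{dM}+M).\tag{8}$$

This implies (6).

For a bounded set $V$, write $w(V)=\mathbb E\sup_{v\in V}g^\top v$ with $g$ standard normal, and $\operatorname{rad}V=\sup_{v\in V}\|v\|$. Chevet's inequality for matrices with independent centered sub-Gaussian entries [17, Theorem 8.7.1] gives

$$\mathbb E\sup_{u\in U,\,v\in V}u^\top Hv\le C\,[w(U)\operatorname{rad}V+w(V)\operatorname{rad}U].$$

Apply it to the symmetric set $V=\{K^\top u/(1+\|K^\top u\|):u\in U\}$. Both radii are at most one. By Lemma 1, $w(U)\le2\sqrt m$ and $w(V)\le\mathbb E\|Kg\|_{(k)}\le2\sqrt m$. The supremum is a 1-Lipschitz function of $H$. Hence, with probability at least $1-e^{-z}$,

$$|u^\top HK^\top u|\le C\sqrt M\,(1+\|K^\top u\|)\quad\text{for all }u\in U.\tag{9}$$

Let $E=\epsilon(HK^\top+KH^\top)+\epsilon^2\Gamma$. By (8), (9) and the arithmetic-geometric mean inequality,

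$$|u^\top Eu|\le\tfrac12\|K^\top u\|^2+\Delta_0^2\quad\text{for all }u\in U,\qquad \Delta_0^2=C(1+\epsilon^2M+\lambda\sqrt M).$$

The coordinate vectors belong to $U$, so the diagonal entries of $KK^\top+E$ are at most $3/2+\Delta_0^2$ in absolute value. Since $\mathbb EHH^\top$ is diagonal,

$$Q=KK^\top+E-\operatorname{diag}(KK^\top+E).$$

This gives (7) with $\Delta^2=3/2+2\Delta_0^2$. ∎

**Proof of Proposition 1.** If $\mu_k(x)=1$, the claim follows from $\|\sigma_i\|_{(k)}\le\sqrt k$. Assume from now on that

$$r=\epsilon\sqrt{k(x+L)}+\lambda\sqrt x+\min\big[\lambda\sqrt m,(\lambda^2m)^{1/4}\big]<\sqrt k.$$

Put $z=4t(x+L)$ and $M=m+z$. Then

$$\epsilon\sqrt z\le2\sqrt t,\qquad \epsilon\sqrt M\le\epsilon\sqrt{2kz}\le3\sqrt t\,r,\qquad M\le5t(m+x).\tag{10}$$

Below we discard at most $7p_1$ events, each of probability at most $e^{-z}$. This is allowed, because $7p_1e^{-z}\le e^{-2t(x+L)}$.

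We start from the decomposition

$$\tilde\sigma_i-\sigma_i=\epsilon K\xi_i+\epsilon H\theta_i+\epsilon^2H\xi_i.\tag{11}$$

Apply Lemma 1 to $K\xi_i$ with $b=\sqrt k$ and to $H\theta_i$ with $b=1$. Together with (10), this gives

$$\epsilon\|K\xi_i\|_{(k)}+\epsilon\|H\theta_i\|_{(k)}\le C\sqrt t\,r\quad\text{for all }i.\tag{12}$$

*The case $\lambda^2m\le1$.* By concentration, $\|\xi_i\|\le\sqrt d+\sqrt{2z}$. Conditionally on $\xi_i$, Lemma 1 gives $\|H\xi_i\|_{(k)}\le C\|\xi_i\|\sqrt M$. In this case $r\ge\lambda\sqrt x+\lambda\sqrt m$, so (10) yields

$$\epsilon^2\|H\xi_i\|_{(k)}\le C\big(\lambda\sqrt M+\epsilon^2\sqrt{zM}\big)\le Ctr.$$

With (11) and (12), this proves (4).

*The pooling case.* Now $r>1$ and $\lambda\sqrt m\le r^2$. We work on the event of Lemma 3. By (10), $\lambda\sqrt M\le\sqrt{5t}\,(r^2+r)$, and hence $\Delta\le C\sqrt t\,r$.

By (7), the criterion of step (i) is at most $\Delta^2$ at $B=K$. It is therefore at most $\Delta^2$ at $\hat K$. The left inequality in (7) then gives $\|K^\top u\|^2\le3\|\hat K^\top u\|^2+4\Delta^2$, so

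$$\|K^\top u\|\le2\|\hat K^\top u\|+2\Delta\quad\text{for all }u\in U.$$

The minimax theorem for bilinear functions on compact convex sets now yields

$$\min_{\|b\|\le2}\|K\theta_i-\hat Kb\|_{(k)}=\max_{u\in U}\big\{u^\top K\theta_i-2\|\hat K^\top u\|\big\}\le2\Delta.$$

By the maximality of $\mathcal N$, there is $a_i\in\mathcal N$ with $\|\sigma_i-a_i\|_{(k)}\le2\Delta+r$.

The seminorm $|\cdot|_*$ is bounded by $\|\cdot\|_{(k)}$, and the two agree on differences of points of $\mathcal N$. The definition of $\bar\sigma_i^{(k)}$ gives

$$\|\bar\sigma_i^{(k)}-a_i\|_{(k)}=|\bar\sigma_i^{(k)}-a_i|_*\le2|\tilde\sigma_i-a_i|_*,$$

and consequently

$$\|\bar\sigma_i^{(k)}-\sigma_i\|_{(k)}\le3(2\Delta+r)+2|\tilde\sigma_i-\sigma_i|_*.$$

In view of (11) and (12), it remains to bound $\epsilon^2|H\xi_i|_*$.

Condition on $H$. The vectors $u_{aa'}$ are then fixed, and by Lemma 2 there are at most $4\exp(256m/r^2)$ of them. Each $u_{aa'}^\top H\xi_i$ is a centered normal variable whose standard deviation is bounded by (6). A union bound shows that, outside an event of probability at most $e^{-z}$,

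$$\epsilon^2|H\xi_i|_*\le C\epsilon^2(\sqrt d+\sqrt M)(\sqrt m/r+\sqrt z).\tag{13}$$

Note that $\lambda\sqrt L\le r^2/\sqrt k\le r$ and $\epsilon\sqrt m\le r$. With (10), the four products in (13) satisfy

$$\lambda\sqrt m/r\le r,\qquad \lambda\sqrt z\le4\sqrt t\,r,\qquad \epsilon^2\sqrt{Mm}/r\le3\sqrt t\,r,\qquad \epsilon^2\sqrt{Mz}\le6tr.$$

This proves (4).

*The spectral version.* Let $k=p$ in the pooling case. Then $U$ is the unit ball and $m=p$. Let $P$ be the stated projection, whose rank is $J=\lfloor p/r^2\rfloor<p$.

Since $\operatorname{tr}KK^\top\le p$, (7) shows that the $(J+1)$st largest eigenvalue of $Q$ is at most $\frac32r^2+\Delta^2$. Using (7) again, $\|K^\top u\|^2\le3r^2+4\Delta^2$ for every unit vector $u$ with $Pu=0$. Thus $\|(I-P)\sigma_i\|\le C\sqrt t\,r$.

Conditionally on $H$, concentration gives $\|PH\xi_i\|\le\|H\|_{\rm op}(\sqrt J+\sqrt{2z})$ outside an event of probability at most $e^{-z}$. By (6), $\epsilon^2\|PH\xi_i\|$ is then bounded by the right side of (13). Relations (11) and (12) complete the proof. ∎

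Integrating (4) over $t$ gives

$$\mathbb E\Big(\sqrt k\max_i\|\bar\sigma_i^{(k)}-\sigma_i\|_{(k)}-C_1k\mu_k(x)\Big)_+\le C_1k\mu_k(x)e^{-2x}.\tag{14}$$

**Lemma 4.** *Let $1\ge\pi_1\ge\dots\ge\pi_p>0$, $q\in[0,1]$ and $s\ge1$. Let $k$ be the largest index with $k\pi_k^q\le s$. If $\sum_j|w_j|^q\le s$, then $T_k(w)\le2k\pi_k$. Moreover, if $\hat w$ keeps the $k$ entries of largest absolute value of an arbitrary vector $\bar w$, then*

$$\|\hat w-w\|_1\le3\sqrt k\,\|\bar w-w\|_{(k)}+2k\pi_k.$$

*Proof.* If $k=p$ or $q=0$, then $T_k(w)=0$. Otherwise $s<(k+1)\pi_{k+1}^q$, so all but the $k$ largest $|w_j|$ are below $\pi_{k+1}$. Hence

$$T_k(w)\le s\pi_{k+1}^{1-q}\le(k+1)\pi_{k+1}\le2k\pi_k.$$

Let $S$ and $\bar S$ index the $k$ entries of largest absolute value of $w$ and $\bar w$, and put $h=\bar w-w$. Then

$$\|\hat w-w\|_1=\|h_{\bar S}\|_1+T_k(w)+\|w_S\|_1-\|w_{\bar S}\|_1.$$

Since $\|\bar w_S\|_1\le\|\bar w_{\bar S}\|_1$, the last difference is at most $\|h_S\|_1+\|h_{\bar S}\|_1$. The Cauchy–Schwarz inequality completes the proof. ∎

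We turn to the lower bound. Let $\mathcal G(k,h)$ be the set of configurations in which all signals have norm at most one and every row of $\Sigma$ has at most $k$ nonzero entries, each bounded by $h$ in absolute value.

**Proposition 2.** *In model (2) with $A=1$, let $1\le k\le p$ and $0<h\le\mu_k$. Then*

$$\inf_{\hat\Sigma}\sup_{\mathcal G(k,h)}\mathbb E\|\hat\Sigma-\Sigma\|_{L_1}\ge ckh.$$

*Proof.* We give all signals a common random shape. This leads to spiked Gaussian laws, as in lower bounds for sparse principal components [18]. Two standard facts from [14] are used.

The first is Birgé's lemma (Corollary 2.18). If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\ln N$, then for any $N$ disjoint events, one of the laws gives its own event probability at most $0.85$.

The second is a packing bound. There is a set $\Omega\subset\{0,\pm1\}^p$ of vectors with exactly $k$ nonzero entries, with pairwise Hamming distances at least $k/4$, and with $\ln|\Omega|\ge ckL$. For $k\le p/4$ this follows from Lemma 4.10 of [14]. For $k>p/4$ we have $L<3$, and it follows from the Varshamov–Gilbert lemma (Lemma 4.7) applied to signs on the first $k$ coordinates.

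Let $v\sim N(0,I_d/(20d))$. For $w=(a,b)\in[-1,1]^{p_1+p}$, set $\theta_i=a_iv$ and $\kappa_j=b_jv$, so that $\Sigma=\|v\|^2ab^\top$. After averaging over $v$, the data consist of $d$ independent vectors with law $N(0,\epsilon^2I+ww^\top/(20d))$. Denote their joint law by $P_w$.

Suppose that $\|w\|=\|w'\|=W$. Let $\phi$ be the angle between $w$ and $w'$, and put $\beta=W^2/(20d\epsilon^2)$. The formula for the divergence between normal laws and the inequality $\sin^2\phi\le\|w-w'\|^2/W^2$ give

$$\mathrm{KL}(P_w,P_{w'})=\frac{d\beta^2\sin^2\phi}{2(1+\beta)}\le\frac{\|w-w'\|^2}{40(\epsilon^2+\lambda^2/W^2)}.\tag{15}$$

We have $\mu_k\le\mu'+\mu''$, where

$$\mu'=\epsilon\sqrt L+\min\big[\lambda\sqrt L,(\lambda^2L/k)^{1/4}\big],\qquad \mu''=\sqrt{x_0}\,(\epsilon+\lambda/\sqrt k).$$

Thus $h\le2\mu'$ or $h\le2\mu''$. Put $\delta=c_0h$, where $c_0\le1/4$ is a small absolute constant.

*The case $h\le2\mu'$: an unknown support.* Let $a$ be the first coordinate vector and let $b=\delta\omega$ with $\omega\in\Omega$. Then $W^2=1+k\delta^2$ and $\|w-w'\|^2\le4k\delta^2$. Either $\delta\le4c_0\epsilon\sqrt L$, or $\delta\le4c_0\min[\lambda\sqrt L,(\lambda^2L/k)^{1/4}]$. In the latter case $\delta^2(1+k\delta^2)\le32c_0^2\lambda^2L$. In both cases

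$$\delta^2\le32c_0^2L\,(\epsilon^2+\lambda^2/W^2),$$

so (15) is at most $4c_0^2kL$.

*The case $h\le2\mu''$: an unknown row.* Let $b$ be the indicator of $\{1,\dots,k\}$, and let $a$ range over the $2p_1$ signed coordinate vectors multiplied by $\delta$. Then $W^2=k+\delta^2\le2k$ and $\|w-w'\|^2\le4\delta^2$. Moreover,

$$\delta^2\le16c_0^2x_0\,(\epsilon^2+\lambda^2/W^2),$$

so (15) is at most $2c_0^2x_0\le4c_0^2\ln(2p_1)$.

For small $c_0$, Birgé's lemma applies in either case. The matrices $ab^\top$ have entries in $\{0,\pm\delta\}$, and any two of them differ in at least $k/4$ positions of some row. With $t_0=10^{-4}/20$, the segments $\{t\,ab^\top:t_0\le t\le1\}$ are therefore at least $t_0k\delta/4$ apart in $\|\cdot\|_{L_1}$. Consequently, for any estimator there is a $w$ such that, with $P_w$-probability at least $0.15$, the estimator is at distance at least $t_0k\delta/8$ from the segment of $w$.

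Markov's inequality and the chi-square Chernoff bound give

$$\mathbb P\{\|v\|^2\notin[t_0,1]\}\le0.05+(10^{-4}e)^{d/2}\le0.07.$$

Hence there is a fixed $v$ with $\|v\|^2\in[t_0,1]$ for which the loss is at least $t_0k\delta/8$ with probability at least $0.08$. The corresponding signals belong to $\mathcal G(k,h)$. ∎

For $d\ge3$, the construction can be given comparable energies. Carry it out in $d-2$ coordinates with signal norms at most $1/\sqrt2$. Then append $(1/\sqrt2,0)$ to each $\theta_i$ and $(0,1/\sqrt2)$ to each $\kappa_j$. The added coordinates carry no information and do not affect $\Sigma$, and all energies now lie in $[1/2,1]$. The changes in $A$ and $d$ alter (3) by at most a constant factor.

**Proof of Theorem 1.** The index $k_*$ exists because $\mu_1\le1\le s$. The upper bound follows from Lemma 4 with $\pi_k=\mu_k$ and from (14). The lower bound follows from Proposition 2, because $\mathcal G(k_*,\mu_{k_*})\subset\mathcal F_q(s,1)$. ∎

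**Proof of Theorem 2.** Fix $i$ and $k\in\mathcal K$. Put $h=\check\sigma_i-\sigma_i$, and let $S$ index the $k$ entries of $\sigma_i$ of largest absolute value. The triangle inequality and (5) give

$$\|h\|_1\le2\|h_S\|_1+2T_k(\sigma_i)+\|\check\sigma_i\|_1-\|\sigma_i\|_1,$$

$$\|h_S\|_1\le\sqrt k\,\|h\|_{(k)}\le2C_1k\mu_k(x)+D_i(\check\sigma_i)+D_i(\sigma_i),$$

$$\|\check\sigma_i\|_1-\|\sigma_i\|_1\le2D_i(\sigma_i)-2D_i(\check\sigma_i).$$

Combining them, $\|h\|_1\le4C_1k\mu_k(x)+2T_k(\sigma_i)+4D_i(\sigma_i)$. For every integer $k\le p$, the interval $[k,2k]$ contains an element of $\mathcal K$. By the monotonicity of $\mu_k(x)$ and $T_k$,

$$\|\check\sigma_i-\sigma_i\|_1\le\min_{1\le k\le p}\big\{8C_1k\mu_k(x)+2T_k(\sigma_i)\big\}+4D_i(\sigma_i).\tag{16}$$

Since $\sum_{k\in\mathcal K}k\le3p$, (4) with $t=1$ gives

$$\mathbb P\big\{\max_iD_i(\sigma_i)>0\big\}\le e^{-2x}\sum_{k\in\mathcal K}\frac{k}{ep}\le e^{-x}.$$

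This proves (a).

For $x=\ln(ep_1p)$, (14) gives

$$\mathbb E\max_iD_i(\sigma_i)\le3C_1p\,e^{-2x}\mu_1(x)\le C_1\mu_1(x)\le C_1k_*\mu_{k_*}(x).$$

Under the assumption of (b), $x\le(1+\gamma)x_0$, and so $\mu_k(x)\le\sqrt{1+\gamma}\,\mu_k$. Taking $k=k_*$ in (16) and applying Lemma 4 proves (b). ∎

**Proof of Theorem 3.** Let $(\theta,\kappa)$ be a pair of vectors of norm at most one with $|\theta^\top\kappa|\le\bar\mu$. Set $\theta_1=\theta$ and $\kappa_1=\dots=\kappa_k=\kappa$, and let all other signals be zero. This configuration belongs to $\mathcal F_q(s,1)$.

By convexity of the loss, we may assume that $\hat\sigma_{1j}=f_j(\tilde\theta_1,\tilde\kappa_j)$ is not randomized. The pairs $(\tilde\theta_1,\tilde\kappa_j)$, $j\le k$, have the same law. With $\bar f=k^{-1}\sum_{j\le k}f_j$, the risk is therefore at least

$$\sum_{j\le k}\mathbb E|f_j(\tilde\theta_1,\tilde\kappa_1)-\theta^\top\kappa|\ge k\,\mathbb E|\bar f(\tilde\theta_1,\tilde\kappa_1)-\theta^\top\kappa|.$$

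Now $\bar f$ is an estimator in the problem with $p_1=p_2=1$, for which (3) is at least $\bar\mu$. Proposition 2 for that problem, with $h=\bar\mu$, gives the result. ∎

**Proof of Theorem 4.** Write $k=k_\circ$, $\ell=\ell_k=x_0+L_k$ and $\varepsilon=\tau/\sqrt n$. Put

$$\zeta=\varepsilon^2\sqrt{\ell/k},\qquad d_*=\zeta^{-2/(4\alpha+1)},$$

so that $\psi_k=\min\{1,\varepsilon\sqrt\ell+d_*^{-2\alpha}\}$. Scale $l$ is an instance of (2) with dimension $d_l=2^l$ and norm bound $A_l=d_l^{-\alpha}$. Let $e_l$ be the value of $A_l^2\mu_k$ for this instance. By (3),

$$e_l\le A_l\varepsilon\sqrt\ell+\min\big\{A_l^2,\ \zeta\sqrt{d_l}+A_l(\zeta\sqrt{d_l})^{1/2}\big\}\le A_l\varepsilon\sqrt\ell+2\min\big\{d_l^{-2\alpha},\ \zeta^{1/2}d_l^{1/4-\alpha}\big\}.$$

For the second inequality, consider separately $\zeta\sqrt{d_l}\le A_l^2$ and $\zeta\sqrt{d_l}>A_l^2$. In the last minimum, one term decreases geometrically in $l$, the other increases geometrically, and they are equal at $d_l=d_*$. Also $e_l\le d_l^{-2\alpha}$. Hence $\sum_le_l\le C_\alpha\psi_k$.

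Add the pilot estimates over all scales. Only finitely many are nonzero, because (3) equals one for large $l$. By (14) and the triangle inequality, the sum $\bar\sigma_i$ satisfies

$$\mathbb E\max_i\|\bar\sigma_i-\sigma_i\|_{(k)}\le C_\alpha\sqrt k\,\psi_k.$$

Lemma 4, applied to the nonincreasing sequence $(\psi_k)$, gives the upper bound.

For the lower bound, we first show that $e_l\ge c_\alpha\psi_k$ for some $l$. We have $e_0\ge\min(1,\varepsilon\sqrt\ell)$, which suffices if $\varepsilon\sqrt\ell\ge1$. Otherwise $\zeta<1$, and there is an $l$ with $d_*\le d_l<2d_*$. At this scale $\lambda=\varepsilon^2\sqrt{d_l}/A_l^2$ satisfies $\lambda^2(x_0+L_k)/k\ge1$. So either $\lambda^2x_0/k\ge1/2$ or $\lambda^2L_k/k\ge1/2$, and in both cases (3) is at least $1/2$. Thus $e_l\ge\frac12(2d_*)^{-2\alpha}$, and $\max(e_0,e_l)\ge c_\alpha\psi_k$.

Let all signals vanish outside a scale $l$ with $e_l\ge c_\alpha\psi_k$. The other scales are then pure noise and carry no information. Apply Proposition 2 on this scale, after rescaling, with entries bounded by $\min(e_l,\psi_k)$. Since $k\psi_k^q\le s$, these configurations belong to $\mathcal B_q^\alpha(s)$. The minimax risk is therefore at least $c_\alpha k\psi_k$. ∎

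## References

1. Efromovich S, Smirnova E (2014) Statistical analysis of large cross-covariance and cross-correlation matrices produced by fMRI images. *J Biomet Biostat* 5: 193.
2. Wu J (2018) Wavelet analysis of big data contaminated by large noise in an fMRI study of neuroplasticity. PhD Thesis, The University of Texas at Dallas.
3. Cai TT, Zhou HH (2012) Minimax estimation of large covariance matrices under $\ell_1$-norm. *Statistica Sinica* 22: 1319-1378.
4. Cai TT, Zhou HH (2012) Optimal rates of convergence for sparse covariance matrix estimation. *Ann Statist* 40: 2389-2420.
5. Cai TT, Liu W (2011) Adaptive thresholding for sparse covariance matrix estimation. *J Amer Statist Assoc* 106: 672-684.
6. Fang Q, Guo S, Qiao X (2024) Adaptive functional thresholding for sparse covariance function estimation in high dimensions. *J Amer Statist Assoc* 119: 1473-1485.
7. Klopp O, Tsybakov AB (2015) Estimation of matrices with row sparsity. arXiv:1509.00319.
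8. Cohen-Addad V, d'Orsi T, Epasto A, Mirrokni V, Zhong P (2024) Perturb-and-project: differentially private similarities and marginals. *Proceedings of ICML*. arXiv:2406.04868.
9. Yu R, Ma C (2026) Order-optimal cosine similarity matrix calibration. arXiv:2612.09837.
10. Florescu L, Perkins W (2016) Spectral thresholds in the bipartite stochastic block model. *Proceedings of COLT*.
11. Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann Statist* 13: 768-774.
12. Candès E, Tao T (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann Statist* 35: 2313-2351.
13. Bickel PJ, Ritov Y (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50: 381-393.
14. Massart P (2007) *Concentration Inequalities and Model Selection*. Springer, Berlin.
15. Ledoux M, Talagrand M (1991) *Probability in Banach Spaces*. Springer, Berlin.
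16. Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. *Ann Statist* 28: 1302-1338.
17. Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.
18. Vu VQ, Lei J (2012) Minimax rates of estimation for sparse PCA in high dimensions. *Proceedings of AISTATS*.
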